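# Set It Once, in Any Fixed Dimension: A Constant-Factor Approximation for Every Drain Exponent When Battery Ratios Are Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Set Once Cover problem, $n$ sensors in $\mathbb R^k$ must keep a $d$-dimensional cube covered for as long as possible. Each sensor receives one radius and one activation time, and a sensor with battery $b$ and radius $\rho$ lasts for $b/\rho^\alpha$ time units. Bar-Noy, Baumer and Rawitz gave a $\frac32$-approximation for $\alpha=d=k=1$, and asked about other exponents and dimensions. We give a constant-factor approximation for all fixed $\alpha$, $d$ and $k$. It runs in polynomial time when the ratio between the largest and smallest batteries is bounded by a fixed quasi-polynomial in $n$. We also show that the optimum is within a constant factor of the optimum with resets if $\alpha\le d$, and can be polynomially smaller if $\alpha>d$. Finally, we show that Strip Cover, the problem with resets on a line, is NP-hard under Turing reductions for $\alpha=1$ and has an FPTAS for every fixed $\alpha$.

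**Keywords:** wireless sensor networks, area coverage, strip cover, network lifetime, approximation algorithms.

## 1 Introduction

Suppose that battery-powered sensors have been scattered in and around a region that must be watched without interruption. We may send each sensor a single instruction, telling it when to wake up and how far to sense. A longer range empties the battery sooner. The Set Once Cover problem asks for the instructions that maximize the *lifetime*, the time until some point of the region is first left uncovered.

Formally, fix a rational *drain exponent* $\alpha>0$ and dimensions $1\le d\le k$. The region is $U=[0,1]^d\times\{0\}^{k-d}$. The input consists of locations $x_i\in\mathbb Q^k$ and batteries $b_i\in\mathbb Q_{>0}$, for $i=1,\dots,n$. A schedule gives sensor $i$ a radius $\rho_i$ and an activation time $\tau_i$. The sensor then covers the ball $B(x_i,\rho_i)$ during $[\tau_i,\tau_i+b_i/\rho_i^\alpha]$. We write $\Delta=\max_i b_i/\min_i b_i$.

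**Motivation.** Bar-Noy, Baumer and Rawitz [3] introduced the case $\alpha=d=k=1$. They closed their paper by proposing superlinear drain, a line watched from the plane, a planar region watched from a line, and the fully planar problem. Superlinear drain is the usual physical model, since signal strength decays at least quadratically with distance. The formulation above contains all of these cases, with a square as the planar region.

**Models.** We compare two models. In the *set once* model, described above, the optimal lifetime is denoted by $\mathrm{Opt}$. In the *reset* model each radius may be changed finitely many times, and the optimal lifetime is denoted by $\mathrm{Opt}^*$. For $d=k=1$ these problems are called Set Once Strip Cover and Strip Cover.

**Related work.** Bar-Noy and Baumer [2] introduced Strip Cover and studied RoundRobin, in which one sensor at a time covers the whole region. For $\alpha=d=k=1$, Bar-Noy et al. [3] proved that RoundRobin achieves $\frac23\mathrm{Opt}^*$ and that the set once problem is NP-hard. They left the hardness of Strip Cover open.

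The closest work on $\alpha>1$ is by Poss and Rawitz [11], and concerns the line. They proved that the set once problem is NP-hard for every $\alpha>1$. They gave a $5\gamma^\alpha$-approximation for the variant in which each sensor chooses from a given list of radii that differ by a factor of at most $\gamma$, and a $(5+\varepsilon)$-approximation for Strip Cover. We know of no earlier constant-factor approximation for the set once problem with unrestricted radii and $\alpha>d$, even for identical batteries on a line.

Scheduling with fixed radii was studied by Buchsbaum et al. [4]. Gibson and Varadarajan [7] gave constant-factor approximations for intervals and for translates of a convex polygon. For target coverage with resets, Dhawan et al. [5] gave a logarithmic approximation. Fan et al. [6] gave hardness results and approximations for finding one cheapest cover of a segment with adjustable radii.

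**Our results.** Our main result (Theorem 2, Section 4) is that for all fixed $\alpha,d,k$ and $\delta>0$, Set Once Cover has a deterministic $O(1)$-approximation whose running time is $2^{O(\log^\delta(n\Delta))}$ times a polynomial in the input size. Hence, for each fixed $c\ge1$, there is a polynomial-time constant-factor approximation for instances with $\Delta\le 2^{\log^c n}$. The sensor locations are arbitrary. The constant depends on $\alpha,d,k,\delta$, and it is large.

The case $\alpha\le d$ is easy, since RoundRobin achieves $\Omega(\mathrm{Opt}^*)$ (Section 2). For $\alpha>d$, we show that a single reset per sensor can multiply the lifetime by $n^{\Omega(1)}$ (Section 3). So no upper bound that is also valid for $\mathrm{Opt}^*$, such as the one used in [3], can prove a constant ratio. Our algorithm instead checks small neighborhoods separately at every scale. The solutions it finds for overlapping neighborhoods may contradict each other. We show that they can still be combined, with a loss that does not grow with the number of scales. The grid hierarchy is standard (see, e.g., [1]), the greedy selection is that of the Vitali covering lemma and of bottleneck clustering [9], and the local checks resemble consistency tests in constraint satisfaction [10].

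In Section 5 we answer the hardness question of [3]. Strip Cover is NP-hard under Turing reductions for $\alpha=1$, and it has an FPTAS for every fixed $\alpha$.

## 2 Preliminaries

**Problems.** In the reset model a schedule consists of piecewise constant functions $\rho_i(t)$ with $\int\rho_i(t)^\alpha\,dt\le b_i$. In both models the lifetime is the largest $T$ such that $U$ is covered throughout $[0,T]$. Hidden constants may depend on $\alpha,d,k$ and $\delta$. We ignore the routine rounding of irrational powers.

**Round Robin.** Let $r_i$ be the largest distance from $x_i$ to a point of $U$. RoundRobin runs the sensors one after another with radii $r_i$. Its lifetime is $\mathrm{RR}=\sum_i b_i/r_i^\alpha$, and $\mathrm{RR}\le\mathrm{Opt}\le\mathrm{Opt}^*$.

**Maximum lifetime.** Let $\kappa=4\sqrt d$.

**Observation 1.** *The ball $B(x_i,\rho)$ covers at most a fraction $\min\{1,\kappa\rho/r_i\}^d$ of $U$.*

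*Proof.* We may assume that $\rho<r_i/\kappa$ and that the ball meets $U$. Then $r_i\le\rho+\sqrt d$, so $r_i\le2\sqrt d$. The covered volume is at most $(2\rho)^d\le(\kappa\rho/r_i)^d$. ∎

**Lemma 2.** *We have $\mathrm{Opt}^*\le\kappa^\alpha n^{\alpha/d}\,\mathrm{RR}$. If $\alpha\le d$, then $\mathrm{Opt}^*\le\kappa^\alpha\,\mathrm{RR}$.*

*Proof.* While $U$ is covered, $\sum_i\min\{1,\kappa\rho_i(t)/r_i\}^d\ge1$. Hence $\sum_i(\kappa\rho_i(t)/r_i)^\alpha$ is at least $n^{-\alpha/d}$, and it is at least $1$ if $\alpha\le d$. Now integrate over $t$. ∎

## 3 The Price of Setting Once

In this section we show that the two models separate as soon as $\alpha>d$. The construction has a chain of sensors, each of which is needed both close to home and far away.

**Theorem 1.** *Let $\alpha>d=k$. There are arbitrarily large instances in which a schedule that changes each active radius at most once has lifetime $\Omega(n^{(\alpha-d)/(2\alpha)})\cdot\mathrm{Opt}$.*

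*Proof.* Let $G\ge2^\alpha$ be an integer, and let $e$ be the first unit vector. For $j=1,\dots,G$, put $s_j=4^{-j}$ and $\epsilon_j=2s_jG^{-1/\alpha}\le s_j$. Place *relay* $j$ at $s_je$, with battery $2\epsilon_j^\alpha$. Let $p_0=0$, $p_j=(s_j+\epsilon_j/2)e$, $P=\{p_0,\dots,p_G\}$ and $\sigma=\epsilon_G/2$.

Let relay $j$ use radius $2s_j$ during $[\frac{j-1}G,\frac jG]$, and then radius $\epsilon_j$ until time $1$. Its battery suffices. The large ball of relay $i$ contains $B(p_0,\sigma)$, as well as $B(p_j,\sigma)$ for all $j\ge i$. The small ball of relay $j$ contains $B(p_j,\sigma)$. So all the balls $B(p_j,\sigma)$ are covered throughout $[0,1]$.

To cover the rest, let $\theta=G^{-2/(\alpha-d)}$ and subdivide $U$ dyadically. Discard a cube $q$ if it lies in some $B(p_j,\sigma)$. Otherwise keep it if $\operatorname{diam}q\le\theta\operatorname{dist}(q,P)$, and split it if not. Each kept cube receives a *filler* sensor with battery $(\operatorname{diam}q)^\alpha$, which covers it throughout $[0,1]$. The resulting lifetime is at least $1$.

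No cube of diameter at most $\theta\sigma/2$ is split, so the subdivision has depth $O(G)$. At each depth $O(G\theta^{-d})$ cubes are split. Hence $n=O(G^{2\alpha/(\alpha-d)})$.

Now consider a set once schedule. Kept cubes are at distance at least $\sigma/2$ from $P$. So the fillers cover any $p\in P$ for a total time of at most
$$\sum_q\Big(\frac{\operatorname{diam}q}{\operatorname{dist}(q,p)}\Big)^{\alpha}=O\Big(\theta^{\alpha-d}\int_{\sigma/2\le|x-p|\le\sqrt d}\frac{dx}{|x-p|^d}\Big)=O(1/G).$$
If every relay $j$ has radius less than $s_j/2$, then no relay reaches $p_0$. Otherwise, let $j$ be the first relay with radius at least $s_j/2$. No relay $i<j$ reaches $p_j$, and any relay $i\ge j$ that covers $p_j$ has radius at least $s_j/2$. The relays therefore cover $p_j$ for at most $\sum_{i\ge j}2\epsilon_i^\alpha/(s_j/2)^\alpha=O(1/G)$ time units. In both cases the lifetime is $O(1/G)$. ∎

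## 4 A Constant-Factor Approximation

Until Theorem 2 we assume that $\alpha>d$. The proof has four steps. We first replace schedules by assignments of sensors to grid cubes. Next, we show that each cube needs only a few battery sizes. We then normalize an assignment so that no cube in use has a much stronger neighbor. Finally, we define a local test that a normalized assignment passes, and we turn any instance that passes it into a schedule.

### 4.1 Cutting Space into Cubes

By Lemma 2, one of $O(\log n)$ guesses $T=2^j\,\mathrm{RR}$ satisfies $\mathrm{Opt}/2<T\le\mathrm{Opt}$. Given a guess, change the units of time and length so that $T=1$ and the smallest battery is $1$. (This rescales $U$.) Round each battery up to the form $16^{\alpha c}$, where the integer $c\ge0$ is the *class* of the sensor. The rounding changes lifetimes by a factor of at most $16^\alpha$. Call the resulting instance $I$, and let $B$ be its total battery.

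Fix an integer $J\ge\max\{2,\,4k/((\alpha-d)\delta)\}$, and put
$$\lambda=16^{-\alpha J}3^{-k}/8,\qquad C=2\cdot16^{\alpha J}.$$
Let $D$ be the least positive multiple of $J$ with $B\le\frac\lambda4 16^{\alpha D}$, and put $\eta=\lambda/(16D)$. Note that $D=O(\log(n\Delta))$.

A *cube of level* $\ell\in\mathbb Z$ is a half-open cell of the grid of side $16^\ell$ in $\mathbb R^k$. Its *children* are its subcubes of level $\ell-1$. The *distance* between two cubes of the same level is the $\ell_\infty$ distance between their grid indices. We write $q_\ell(u)$ for the level $\ell$ cube containing $u$. The *main* levels are $0,J,2J,\dots,D$, and there are at most $D$ of them.

An *assignment* chooses, for some of the sensors $i$, a main level $\ell$ that is at least the class of $i$, and assigns $i$ to $q_\ell(x_i)$. The *height* $z(q)$ of a level $\ell$ cube is the total battery assigned to it, divided by $16^{\alpha\ell}$. The *$R$-load* of the assignment is
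$$\min_{u\in U}\ \sum_{\ell\text{ main}}\max\{z(q): q\text{ is within distance }R\text{ of }q_\ell(u)\}.$$

**Lemma 3.** *If $I$ has a set once schedule with lifetime at least $1$, then it has an assignment with $1$-load at least $4\lambda$.*

*Proof.* The sensors with $\rho_i>16^D$ run for a total time of at most $\frac12$. Give every other sensor the least main level $\ell$ that is at least its class and satisfies $16^\ell\ge\rho_i$. It contributes a height of at least $16^{-\alpha J}\min\{1,b_i/\rho_i^\alpha\}$. If it covers $u$, then its cube is one of the $3^k$ cubes within distance $1$ of $q_\ell(u)$. So the $1$-load is at least $\frac12 16^{-\alpha J}3^{-k}=4\lambda$. ∎

**Lemma 4.** *An assignment with $7$-load $h$ can be turned, in polynomial time, into a set once schedule with lifetime at least $h/(10\sqrt k)^\alpha$.*

*Proof.* For a cube $q$ of main level $\ell<D$, let $\pi(q)$ be a cube of maximum height within distance $8$ of the level $\ell+J$ cube containing $q$. The sensors assigned to a level $\ell$ cube $q$ take turns, with radius $10\sqrt k\cdot16^\ell$. This lasts $z(q)/(10\sqrt k)^\alpha$ time units, possibly zero. Cubes of level $D$ start at time $0$, and any other cube $q$ starts when $\pi(q)$ finishes.

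Given $u\in U$, let $a_0$ be a highest cube within distance $7$ of $q_0(u)$, and let $a_{\ell+J}=\pi(a_\ell)$. If $a_\ell$ is within distance $9$ of $q_\ell(u)$, then the level $\ell+J$ cubes containing them are within distance $1$. So $a_{\ell+J}$ is within distance $9$ of $q_{\ell+J}(u)$, and it is at least as high as every cube within distance $7$ of $q_{\ell+J}(u)$. Thus $a_D,\dots,a_0$ run consecutively, all of their sensors cover $u$, and their heights sum to at least $h$. ∎

### 4.2 Reduction to Few Battery Classes

The next lemma is where the assumption $\alpha>d$ is needed.

**Lemma 5.** *There is a multiple $L=\frac2{\alpha-d}\log_{16}D+O(1)$ of $J$, and a polynomial-time computable instance $I'$ with at most $n$ sensors and total battery at most $B$, such that:*

1. *Every assignment for $I'$ yields an assignment for $I$ with at least the same $7$-load.*
2. *If $I$ has an assignment with $1$-load at least $4\lambda$, then $I'$ has one with $1$-load at least $\lambda$.*
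3. *In any cube of main level $\ell$, the sensors of $I'$ of class less than $\ell-L$ have total battery at most $\eta16^{\alpha\ell}$.*

*Proof.* Call a cube *near* if it is within distance $7$ of a cube that meets $U$, and *far* otherwise. The parent of a near cube is near. If a sensor lies in a far cube of level between $0$ and $D$, move it to the lowest corner of the largest such cube. No near cube of these levels gains or loses a sensor, so $1$-loads and $7$-loads are unchanged.

Let $0\le m\le\ell\le D$. A level $\ell$ cube contains $O(16^{d(\ell-j)})$ near cubes of each level $j\le\ell$. If it is near, then each of its level $m$ subcubes that contains a sensor is either near, or contains the corner of a far cube of level at least $m$ whose parent is near. If it is far, then all of its sensors are at one point. In both cases its sensors occupy $O(16^{d(\ell-m)})$ cubes of level $m$.

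Call a cube of main level $m$ *rich* if its sensors of class less than $m$ have total battery $X16^{\alpha m}$ with $X\ge10D$. In each maximal rich cube, pack these sensors greedily into *bags* of battery between $16^{\alpha m}$ and $2\cdot16^{\alpha m}$, and discard the remainder. There are at least $(X-1)/2$ bags. Replace each bag by one sensor of class $m$, located at one of its members. This defines $I'$. Replacing each assigned bag by its members proves (1).

For (2), consider a maximal rich cube of level $m$. Suppose that the given assignment uses $X_\ell16^{\alpha m}$ of its removed battery at level $\ell>m$. Assign $\lceil X_\ell/4\rceil$ of its bags at each such level, and assign one bag to the rich cube itself. This takes at most $X/4+D+1\le(X-1)/2$ bags. The sensors that were not removed keep their levels.

Let $u\in U$. If some $q_m(u)$ is within distance $1$ of a maximal rich cube, then that cube contributes at least $1$ to the load at $u$. Otherwise, no cube within distance $1$ of any $q_\ell(u)$ is contained in a maximal rich cube. Each such cube then keeps at least a quarter of its height. This proves (2).

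For (3), let $m=\ell-L$, which we may assume to be positive. Consider a level $m$ cube. If it lies in a rich cube, then it has no sensor of class less than $m$ left. If not, then such sensors have total battery less than $10D\cdot16^{\alpha m}$. Summing over the occupied cubes gives $O(D\cdot16^{-(\alpha-d)L})\cdot16^{\alpha\ell}$. This is at most $\eta16^{\alpha\ell}$ for some $L$ of the stated size. ∎

From now on we work with $I'$.

### 4.3 Peaks

Assigning a sensor to a large cube may leave its own surroundings dependent on a stronger neighboring cube. That cube may depend on a still stronger one, and so on. No local test could follow such a chain. We cut these chains by moving sensors to higher levels.

**Lemma 6.** *Suppose that $I'$ has an assignment with $1$-load at least $\lambda$. Then there are an assignment with heights $z$, a set of main level cubes called* peaks*, and a multiple $\gamma(q)\in[0,1]$ of $\eta$ for every main level cube $q$, such that:*

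1. *$\sum_{\ell\text{ main}}\gamma(q_\ell(u))\ge\lambda/8$ for every $u\in U$.*
2. *Every peak $a$ has $z(a)\ge2\eta$, and $\gamma(q)\le Cz(a)$ for all $q$ within distance $2$ of $a$.*
3. *If $\gamma(q)>0$, then some peak $a$ within distance $4$ of $q$ has $z(a)\ge\gamma(q)$.*

*Proof.* Process the main levels in increasing order. Let $y(q)$ be the height of $q$ when its level $\ell$ is reached. Call $q$ *stable* if $y(q')\le Cy(q)$ for all $q'$ within distance $3$. Move the sensors of all unstable cubes to level $\ell+J$, or unassign them if $\ell=D$. Stable cubes end with $z=y$. The peaks are the stable cubes with $y\ge2\eta$.

Let $\mu(q)$ be the maximum of $y$ within distance $1$ of $q$. Call $q$ *served* if some stable cube within distance $4$ has $y\ge\mu(q)$. If $q$ is served and $\mu(q)\ge2\eta$, let $\gamma(q)$ be $\min\{1,\mu(q)\}$, rounded down to a multiple of $\eta$. Otherwise let $\gamma(q)=0$. Properties (2) and (3) follow from the definitions.

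For (1), fix $u$ and write $\mu_\ell=\mu(q_\ell(u))$. Since $y$ is at least the original height, $\sum_\ell\mu_\ell\ge\lambda$. Also $\mu_D\le\lambda/4$, by the choice of $D$.

Suppose that $q_\ell(u)$ is not served and $\ell<D$. The cube that attains $\mu_\ell$ is unstable, so some cube within distance $4$ of $q_\ell(u)$ has $y>C\mu_\ell$. That cube is unstable too. Its sensors move to a cube within distance $1$ of $q_{\ell+J}(u)$, and therefore
$$\mu_{\ell+J}\ge C\mu_\ell16^{-\alpha J}=2\mu_\ell.$$
Hence the levels that are not served contribute at most $\frac12\sum_\ell\mu_\ell+\lambda/4$ to $\sum_\ell\mu_\ell$. The served levels contribute at least $\lambda/4$, and they still do after each term is capped at $1$. Passing to $\gamma$ loses at most $2\eta$ per level, and so at most $\lambda/8$ in total. ∎

### 4.4 A Local Test

A cube may need too many sensors for us to try all possible sets. It will instead reserve sensors by class and approximate location, and make the locations more precise in a constant number of rounds.

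Let $g$ be the least integer with $g>L/J$ and $g\equiv1\pmod J$. Put $N=\lceil16^{\alpha L}\rceil$ and $K=2^{k+1}C$.

A *token* has a class $c\ge0$ and weight $16^{\alpha c}$, and it sits on a cube that contains a sensor. A *batch* for a level $\ell$ cube $q$ is a nonempty multiset of at most $N$ tokens, with classes in $[\ell-L,\ell]$, that sit on level $\ell-g$ subcubes of $q$. Any two distinct cubes used by a batch must be at distance at least $2$. The *value* of a batch of total weight $W$ is $\min\{1,KW/16^{\alpha\ell}\}$, rounded down to a multiple of $\eta$.

A *state* of level $\ell$ consists of a multiset of tokens and a *credit* for each level $\ell$ cube. A level $\ell$ cube is *due* if some token sits on that cube itself. The *initial state* has level $D$, no tokens, and zero credits. A *move* from a state of level $\ell\ge0$ does the following.

- If $\ell$ is main, it *opens* at most one batch for each cube, by adding its tokens. It also raises each credit by a multiple of $\eta$ in $[0,1]$.
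- If $\ell$ is not main, it *refines* every due cube $q$. That is, it replaces the tokens on $q$ by a batch for $q$. The new classes must form a submultiset of the old classes, with at least a $2^{-k}$ fraction of the weight.

A refinement always exists, since all tokens can be put on one occupied subcube. Let $M$ be the result of a move. The level $\ell-1$ state $M^\downarrow$ is obtained by removing the tokens of class $\ell$ and giving each cube the credit of its parent. A level $\ell$ cube is *solvent* in $M$ if it contains at least as many sensors of class $\ell$ as tokens of class $\ell$. We consider only states that arise from the initial state by these steps.

**Observation 7.** *The tokens descending from an opened batch go through fewer than $J$ rounds of refinement, and no cube is due at a main level. In a level $\ell$ state, the tokens have classes in $[\ell-L,\ell]$ and sit on cubes with levels in $(\ell-g,\ell]$, at most $N$ on each.*

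*Proof.* The tokens descending from a batch opened at level $m$ become due at levels $m-g,m-2g,\dots$. None survives below level $m-L>m-Jg$, and $m-tg\equiv-t\pmod J$ is not main for $0<t<J$. The second statement follows from the definition of a batch, since each cube receives tokens from at most one batch. ∎

**Definition 1.** We define when a level $\ell$ state $S$ is *good* at a level $\ell$ cube $w$, by induction on $\ell$. Say that the result $M$ of a move *supports* $w$ if $w$ is solvent in $M$ and $M^\downarrow$ is good at every child of $w$.

- If $\ell=-1$, then $S$ is good at $w$ if $w$ misses $U$ or has credit at least $\lambda/8$.
- If $\ell\ge0$ is not main, then $S$ is good at $w$ if the result of some move supports $w$ and, in case $w$ is due, also supports every cube within distance $1$ of $w$.
- If $\ell$ is main, let $S[v]$ be the result of raising all credits by $v$. For a batch $\beta$, let $S[\beta]$ be the result of opening only $\beta$ and raising all credits by its value. A batch $\beta$ for a cube $a$ is *safe* if $S[\beta]$ supports every cube within distance $1$ of $a$. Then $S$ is good at $w$ if $S[v]$ supports $w$ for some $v$ that is either $0$ or the value of a safe batch for a cube within distance $5$ of $w$.

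Say that $S'$ *dominates* $S$ on a cube $q$ if the credit of $q$ is at least as large in $S'$, and every cube contained in $q$ carries in $S'$ either the same tokens as in $S$ or none. We use the same term for results of moves.

**Lemma 8.** *If $S$ is good at $w$ and $S'$ dominates $S$ within distance $7$ of $w$, then $S'$ is good at $w$. If $M$ supports $w$ and $M'$ dominates $M$ within distance $1$ of $w$, then $M'$ supports $w$.*

*Proof.* The first claim is clear at level $-1$. The cubes within distance $7$ of a child of $w$ lie in cubes within distance $1$ of $w$, and domination preserves solvency. So the first claim at level $\ell-1$ gives the second claim at level $\ell$.

We now deduce the first claim at level $\ell$. If $\ell$ is not main, refine the due cubes of $S'$ within distance $7$ of $w$ as they were refined for $S$. Domination is preserved, and the second claim applies. If $\ell$ is main, use the same $v$ and the same batch. The batch remains safe, because the cubes within distance $2$ of its cube are within distance $7$ of $w$. ∎

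**Lemma 9.** *If $I'$ has an assignment with $1$-load at least $\lambda$, then the initial state is good at every cube.*

*Proof.* We use Lemma 6 to build a sequence of moves in which the tokens represent distinct sensors. Each such sensor has the class of its token and lies in the token's cube.

Let $a$ be a peak of level $\ell$. By Lemma 5(3), the sensors of class at least $\ell-L$ assigned to $a$ contribute a height of at least $z(a)-\eta\ge z(a)/2$. Split them into $2^k$ groups by the parities of the grid indices of their level $\ell-g$ cubes. Take the heaviest group, and keep only $N$ of its sensors if it has more. (Any $N$ of them contribute a height of at least $1$.) This gives a batch $\beta_a$ whose value is at least $\min\{1,Cz(a)\}$ rounded down to a multiple of $\eta$.

At a main level, open $\beta_a$ for every peak $a$, and raise the credit of each cube $q$ by $\gamma(q)$. At any other level, refine each due cube by keeping the heaviest parity group of the sensors it represents. Every cube is solvent after every move.

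We show that every state $S$ of this sequence is good everywhere, by induction from level $-1$ upward. The base case is Lemma 6(1). For $\ell\ge0$, the result $M$ of our move from $S$ supports every cube, by induction. This settles the levels that are not main.

Let $\ell$ be main. By Lemma 6(2), $S[\beta_a]$ dominates $M$ within distance $2$ of a peak $a$. So $\beta_a$ is safe, by Lemma 8. Given $w$, let $q$ maximize $\gamma$ within distance $1$ of $w$. If $\gamma(q)=0$, take $v=0$. Otherwise Lemma 6(3) gives a peak within distance $5$ of $w$ whose batch has value $v\ge\gamma(q)$. In both cases $S[v]$ dominates $M$ within distance $1$ of $w$, and so it supports $w$. ∎

### 4.5 Combining Local Solutions

Different cubes may be good because of different moves. The next lemma finds one move that works for all of them.

**Lemma 10.** *If the initial state is good at every cube, then $I'$ has an assignment with $7$-load at least $\lambda/(8K2^{kJ})$.*

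*Proof.* We choose moves from level $D$ down to level $0$, maintaining two invariants:

- The current state $S$ is good at every cube.
- Distinct cubes of the same level that carry tokens are at distance at least $2$.

For a child $w'$ of a level $\ell$ cube $w$, let $F(w')$ be the set of parents of the cubes within distance $7$ of $w'$. These cubes span only $15$ grid positions in each direction. Hence *any two members of $F(w')$ are within distance $1$*, and $w\in F(w')$.

Suppose that $\ell$ is not main. For each $w$, let $M_w$ be the result of a move showing that $S$ is good at $w$. Form $M$ by refining each due cube $a$ as in $M_a$. Every cube $w$ contains the same tokens in $M$ as in $M_w$, so it is solvent.

Let $w'$ be a child of $w$. By the second invariant, $F(w')$ contains at most one due cube. If it contains a due cube $a$, then $M$ agrees with $M_a$ on $F(w')$, and $M_a$ supports $w$. If it contains none, then $M$ agrees with $M_w$ on $F(w')$. In both cases $M^\downarrow$ is good at $w'$, by Lemma 8.

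Suppose that $\ell$ is main. For each $w$, fix a value $v_w$ showing that $S$ is good at $w$, together with its safe batch if $v_w>0$. Scan these batches in order of decreasing value. *Accept* a batch unless its cube is within distance $1$ of the cube of a batch already accepted. Form $M$ by opening the accepted batches, and raising the credit of each cube by the largest value accepted within distance $7$ of it (or by $0$ if there is none).

A cube with an accepted batch $\beta$ contains the same tokens in $M$ as in $S[\beta]$. Any other cube $w$ contains the same tokens as in $S[v_w]$. So all cubes are solvent. Now let $w'$ be a child of $w$. At most one cube of $F(w')$ has an accepted batch.

- If there is such a batch $\beta$, then $M$ dominates $S[\beta]$ on $F(w')$. Since $\beta$ is safe, $S[\beta]$ supports $w$.
- Otherwise $M$ dominates $S[v_w]$ on $F(w')$. Indeed, if $v_w>0$, then a batch of value at least $v_w$ was accepted within distance $6$ of $w$, and hence within distance $7$ of every cube of $F(w')$.

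Again $M^\downarrow$ is good at $w'$, by Lemma 8.

At both kinds of level, the new batches belong to cubes at pairwise distance at least $2$. So the second invariant is preserved as well.

It remains to assign the sensors. When the tokens of class $\ell$ are removed, solvency lets us match them to distinct sensors of class $\ell$, each in the level $\ell$ cube that contains its token. If the token descends from a batch opened for a cube $a$, then $a$ has level at least $\ell$ and contains that sensor. Assign the sensor to $a$.

Each round of refinement keeps at least a $2^{-k}$ fraction of the outstanding weight. By Observation 7, a cube whose accepted batch has value $v$ therefore ends with height at least $v/(K2^{kJ})$. At level $-1$, the cube containing any $u\in U$ has credit at least $\lambda/8$. This credit is the sum, over the main levels $\ell$, of the largest value accepted within distance $7$ of $q_\ell(u)$. The bound on the $7$-load follows. ∎

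### 4.6 Putting It All Together

**Lemma 11.** *In time $2^{O(D^\delta)}$ times a polynomial in the input size, we can decide whether the initial state is good at every cube, and if so construct the assignment of Lemma 10.*

*Proof.* Suppose that no cube within distance $7$ of $w$ contains a sensor. By induction on the level, a state is good at $w$ exactly when $w$ misses $U$ or has credit at least $\lambda/8$. Such a cube contributes no batch to the construction of Lemma 10. The initial state is good at all such cubes exactly when the remaining level $D$ cubes cover $U$.

Only $O(n)$ cubes remain at each level. By Lemma 8, goodness at one of them depends only on the part of the state within distance $7$. This part consists of $O(1)$ credits, each with $O(D^2)$ possible values, and of the tokens on $O(g16^{kg})$ cubes. Each cube carries one of at most $(N+1)^{L+1}$ multisets.

Since $g\le L/J+J$, the choice of $J$ gives $16^{kg}=O(D^{\delta/2})$. The logarithm of the number of local states is therefore $O(D^{\delta/2}\log^3D)=O(D^\delta)$. The same bound holds for the number of batches for a cube.

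We evaluate Definition 1 recursively and store the answers, together with the moves that justify them. Each evaluation enumerates batches for $O(1)$ cubes. The construction of Lemma 10 then reads its moves from the stored table. ∎

**Theorem 2.** *Fix a rational $\alpha>0$, dimensions $d\le k$, and $\delta>0$. Set Once Cover has a deterministic $O(1)$-approximation algorithm whose running time is $2^{O(\log^\delta(n\Delta))}$ times a polynomial in the input size. In particular, for each fixed $c\ge1$ there is a polynomial-time constant-factor approximation for instances with $\Delta\le2^{\log^cn}$.*

*Proof.* If $\alpha\le d$, use RoundRobin and Lemma 2. Otherwise, run the test of Lemma 11 for every guess $T$, and take the largest guess that passes. By Lemmas 3, 5(2) and 9, every guess $T\le\mathrm{Opt}$ passes, so the chosen guess exceeds $\mathrm{Opt}/2$. By Lemmas 10, 5(1) and 4, it yields a set once schedule with lifetime $\Omega(T)$. The running time follows from $D=O(\log(n\Delta))$. For the last statement, take $\delta=1/c$. ∎

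## 5 Strip Cover

In this section $d=k=1$ and resets are allowed. A *cover* is a vector of radii whose intervals cover the region.

**Theorem 3.** *For $\alpha=1$, deciding whether $\mathrm{Opt}^*\ge1$ is NP-hard under polynomial-time Turing reductions.*

*Proof.* Let the positive integers $a_1,\dots,a_m$, with sum $A$, be an instance of Partition. Put $P_0=0$, $P_j=10A\cdot3^j$ for $j\ge1$, and $P=P_m$. By scaling, we may take the region to be $[0,P]$. For each $j=1,\dots,m$, place a pair of sensors at the integer points $\frac12(P_{j-1}+P_j)\pm a_j$.

Every cover has $\sum_i\rho_i\ge P/2$, with equality exactly when its nondegenerate intervals tile $[0,P]$. We claim that a tiling exists if and only if some signed sum $\sum_j\pm a_j$ is zero.

Read a tiling from right to left, starting with $o_m=0$. Suppose that a tile has right end $p=P_j+o_j$, where $j\ge1$ and $|o_j|\le2\sum_{i>j}a_i$. Its center lies in $[p/2,p)$. The earlier pairs lie at or below $\frac29P_j+A<p/2$, and the later pairs lie at or above $2P_j-A>p$. So the center belongs to pair $j$, and the left end is $P_{j-1}+o_{j-1}$ with
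$$o_{j-1}=-o_j\pm2a_j.$$
No sensor lies in $[0,2A]$, so $o_0=0$, which gives a vanishing signed sum. Conversely, the same recurrence turns a vanishing signed sum into a tiling.

Next, the minimum of $\sum_i\rho_i$ over all covers is an integer. To see this, fix the sensors of an inclusion-minimal optimal cover. Their radii are subject to three kinds of constraint: the first interval reaches $0$, consecutive intervals meet, and the last interval reaches $P$. Any nonnegative solution is a cover. The system has integer right-hand sides, and its rows have consecutive ones, so its matrix is totally unimodular. It thus suffices to compute the minimum to within $\frac13$.

Let $\mathcal K$ be the convex hull of the covers in the box $[0,2P]^{2m}$. It is compact, it is closed upward within the box, and it contains $[P,2P]^{2m}$. A vector $b$ in the box belongs to $\mathcal K$ if and only if $\mathrm{Opt}^*\ge1$ for the batteries $b$ (sensors with empty batteries are omitted). Indeed, a convex combination of covers is a schedule of length $1$. Conversely, a schedule of length $1$ with radii capped at $2P$ consumes an energy vector that lies in $\mathcal K$.

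So an algorithm for the decision problem is a membership oracle for $\mathcal K$. Given a membership oracle for a convex body, a ball inside it and a ball containing it, a linear function can be minimized over the body to any prescribed additive accuracy in oracle-polynomial time [8, Section 4.3]. Applying this to $\sum_i\rho_i$ solves Partition. ∎

**Theorem 4.** *For every fixed rational $\alpha>0$, Strip Cover has an FPTAS.*

*Proof.* Let $\bar T=\kappa^\alpha n^\alpha\mathrm{RR}$, which is at least $\mathrm{Opt}^*$ by Lemma 2. Allow sensor $i$ only the radii with $\rho^\alpha=(1+\varepsilon)^j\varepsilon b_i/\bar T$, for $j=0,1,\dots$, up to the first one that is at least $r_i$. Their number is polynomial in the input size and $1/\varepsilon$. Take any schedule, cap its radii at $r_i$, and round them up to allowed values. Sensor $i$ then consumes at most $(1+2\varepsilon)b_i$ during the lifetime. So the restriction costs a factor of at most $1+2\varepsilon$.

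Build a network whose nodes are $0$, $1$, and the endpoints of the allowed intervals, clipped to $[0,1]$. Each allowed interval gives an arc from its left end to its right end. Each node also has a free arc to the preceding node. Using linear programming, maximize the flow from $0$ to $1$ subject to $\sum_\rho\rho^\alpha t_{i,\rho}\le b_i$ for every $i$, where $t_{i,\rho}$ is the flow on the arc of sensor $i$ and radius $\rho$.

Every cover contains a path from $0$ to $1$, so a restricted schedule gives a feasible flow whose value is its lifetime. Conversely, decompose an optimal flow into polynomially many paths, discarding cycles. The intervals on each path cover $[0,1]$. Run each path for a time equal to its flow, giving each sensor its largest radius on that path. This schedule is feasible, and its lifetime is the value of the flow. ∎

## 6 Discussion and Open Problems

The problem changes character at $\alpha=d$. Up to this threshold, resets gain only a constant factor and RoundRobin is a constant-factor approximation. Beyond it, resets can gain a polynomial factor, but the set once optimum can still be approximated within a constant, in polynomial time for quasi-polynomial battery ratios.

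We do not know whether the restriction on $\Delta$ can be removed. It arises because a point may collect its coverage in tiny amounts from very many scales. Our constant is also far from practical, and a simpler algorithm for quadratic drain on a line would be useful. Finally, our results do not decide whether Set Once Strip Cover has a PTAS, even for $\alpha=1$, or whether the planar problem is APX-hard.

## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5), 1998.

[2] A. Bar-Noy and B. Baumer. Maximizing network lifetime on the line with adjustable sensing ranges. In *ALGOSENSORS*, 2011.

[3] A. Bar-Noy, B. Baumer, and D. Rawitz. Set it and forget it: Approximating the set once strip cover problem. arXiv:1204.1082, 2012.

[4] A. L. Buchsbaum, A. Efrat, S. Jain, S. Venkatasubramanian, and K. Yi. Restricted strip covering and the sensor cover problem. In *SODA*, 2007.

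[5] A. Dhawan, C. T. Vu, A. Zelikovsky, Y. Li, and S. K. Prasad. Maximum lifetime of sensor networks with adjustable sensing range. In *SNPD*, 2006.

[6] H. Fan, M. Li, X. Sun, P.-J. Wan, and Y. Zhao. Barrier coverage by sensors with adjustable ranges. *ACM Trans. Sensor Networks*, 11(1), 2014.

[7] M. Gibson and K. Varadarajan. Decomposing coverings and the planar sensor cover problem. In *FOCS*, 2009.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3), 1986.

[10] A. K. Mackworth. Consistency in networks of relations. *Artificial Intelligence*, 8(1), 1977.

[11] M. Poss and D. Rawitz. Maximizing barrier coverage lifetime with static sensors. In *ALGOSENSORS*, 2017.
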